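# A threshold theorem for bang-bang annealing protocols under coherent control errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent control errors change every angle of a bang-bang protocol such as the quantum approximate optimization algorithm (QAOA). General robustness bounds require these errors to shrink as the protocol grows. We prove that, after an encoding, they need not shrink at all. For every fixed relative error level below 100% and every quantum circuit, we construct an Ising Hamiltonian of polynomial size, with polynomially bounded integer couplings, and a QAOA protocol for it. For every error signal, including adversarial ones, the classically decoded output approximates the output distribution of the circuit. The protocol uses the standard mixer and initial state, and it involves no intermediate measurement, reset or cooling. We assume that the error multiplies the Hamiltonian as a whole and that there is no other noise. The overhead is a polynomial of high degree. The main idea is to run copies of one constrained system at different energy scales: by the large sieve inequality, an error signal can resonate with only a small fraction of them.

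## 1. Introduction

Quantum annealing (QA, [1]) and the quantum approximate optimization algorithm (QAOA, [2]) steer a many-spin system with a single scalar input, which selects between a transverse field and an Ising Hamiltonian. QA varies the input smoothly, whereas QAOA switches between its extreme values. Optimal control theory has been used to compare the two strategies without noise [3, 4].

On a real device, the applied Hamiltonian never has exactly the intended strength. Funcke and Berberich [5] model this by an unknown factor $1+\epsilon(t)$, called a coherent control error. Extending [6], they bound its effect by the error level times the integrated norm of the Hamiltonian. They trade this quantity against the nominal cost, and their findings suggest that bang-bang protocols are less robust than smooth ones. Quiroz et al. [7] study Gaussian errors of the same multiplicative type and argue that any implementation of QAOA with fixed precision degrades exponentially with depth. Composite pulses [8] rely on the error being nearly the same from pulse to pulse. This leaves a basic question open: can long bang-bang protocols work reliably if the precision of the angles does not improve with the problem size?

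In the circuit model, the threshold theorem [9] answers the analogous question, and recent versions tolerate adversarial faults [10, 11]. These results use individually addressed gates, as do the versions that dispense with fresh qubits for special noise channels [12]. The fault-tolerant schemes for global control in [13, 14] rely on qubit resets. QAOA has neither resource.

It is also known that QAOA and other globally driven Ising systems are universal when the pulses are accurate [15, 16, 17]. So is time-independent transverse-field Ising dynamics, compare the references in [17]. With a constant input, a coherent control error only changes the elapsed time. In a bang-bang protocol, however, it changes the ratio of the two Hamiltonians in every layer.

In this paper, we prove a threshold theorem in the model of [5]. Every quantum circuit can be encoded, with polynomial overhead, into an Ising Hamiltonian and a bang-bang protocol whose decoded output is nearly correct for *all* signals with $|\epsilon(t)|\le\hat\epsilon$. Here $\hat\epsilon$ is any fixed number below $1$. In particular, the noise-free cost of a given annealing protocol can be approached by an encoded bang-bang protocol under worst-case errors. The result concerns errors that are common to all spins, and it makes no claim about QAOA on unencoded instances.

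The proof builds on several known ideas:

- Frequent kicks confine a system to a subspace [18], and random kicks do so on average [19]. We estimate the leakage by integration by parts as in [20].
- Inside the subspace, we run a Feynman clock [21] with padding [22], and we represent negative amplitudes by an extra bit [23].
- The use of many frequencies against an adversary is familiar from spread-spectrum communication.

The new ingredients are a confinement bound that is uniform over all error signals, an Ising constraint system to which it applies, and an initialization that needs no accurate pulse.

Section 2 fixes the model, and Section 3 states the results. Section 4 derives them from three auxiliary statements, and Section 5 concludes. The technical proofs are collected in the appendix.

## 2. Bang-bang protocols and coherent control errors

Following [5], we consider

$$
H(u)=uB+(1-u)C,\qquad B=-\sum_i\sigma_i^x,\qquad C=\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z. \tag{1}
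$$

The system starts in the ground state $|+\cdots+\rangle$ of $B$. At the final time $T$, all spins are measured in the computational basis.

**Coherent control error.** An error signal of level $\hat\epsilon$ is a measurable function $\epsilon:[0,T]\to[-\hat\epsilon,\hat\epsilon]$. It acts through

$$
|\dot\psi(t)\rangle=-\mathrm i\,(1+\epsilon(t))\,H(u(t))\,|\psi(t)\rangle. \tag{2}
$$

The signal may be chosen with full knowledge of $C$ and $u$.

A bang-bang protocol consists of layers $(\gamma_j,\beta_j)$, $j=1,\dots,p$. Layer $j$ applies $u=0$ for time $\gamma_j$ and then $u=1$ for time $\beta_j$. The propagator of (2) is then

$$
U=\mathrm e^{-\mathrm i\tilde\beta_pB}\mathrm e^{-\mathrm i\tilde\gamma_pC}\cdots\mathrm e^{-\mathrm i\tilde\beta_1B}\mathrm e^{-\mathrm i\tilde\gamma_1C}.
$$

For $\hat\epsilon<1$, each actual angle $\tilde\theta$ is related to its nominal value $\theta$ by

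$$
\theta/\kappa\le\tilde\theta\le2\theta,\qquad \kappa=\lceil 1/(1-\hat\epsilon)\rceil. \tag{3}
$$

We call such angles *admissible*. No other property of the signal is used.

We identify functions on $\{0,1\}^N$ with diagonal operators via $z_i=(1-\sigma_i^z)/2$. A quadratic polynomial with integer coefficients is then an Ising Hamiltonian with integer couplings and integer local fields $h_i\sigma_i^z$. This holds up to an additive constant and a factor $4$, which can be absorbed into the angles.

To place *blocks* side by side means to add Hamiltonians that act on disjoint sets of spins. All blocks experience the same actual angles. For fixed actual angles, their measurement outcomes are independent.

A *circuit* $\mathcal Q$ consists of Hadamard, NOT, CNOT and Toffoli gates acting on $|0\cdots0\rangle$. This gate set is universal [24]. The size $g$ of $\mathcal Q$ counts qubits and gates, and $p_{\mathcal Q}$ is the distribution of its designated output bits. Closeness of distributions always refers to total variation distance. For measurements of two pure states, this distance is at most the norm distance of the states.

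## 3. Robust bang-bang protocols

Our main result holds for the model (1)–(2) without any additional resources.

**Threshold theorem.** *Fix $\hat\epsilon<1$. Given a circuit $\mathcal Q$ of size $g$ and $\delta\in(0,1/2)$, one can compute integer couplings $J_{ij}$, a bang-bang protocol and a randomized classical decoder with the following property. For every error signal of level $\hat\epsilon$, the decoded measurement outcome is $\delta$-close to $p_{\mathcal Q}$.*

*The number of spins, the number of layers, the duration, $\max|J_{ij}|$ and the classical running times are at most $c\,(g/\delta)^d$. Here $c$ depends only on $\hat\epsilon$, and $d$ is an absolute constant.*

The admissible range of $\hat\epsilon$ is as large as one can expect, since at $\hat\epsilon=1$ the signal $\epsilon\equiv-1$ switches the device off. With local fields and a different initial state, the construction takes a simpler form.

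**Periodic version.** *Suppose that $C$ may contain local fields and that the initial state is $|0\cdots0\rangle$. Then the same guarantee holds with an interaction graph of bounded degree and with identical layers. All resources are polynomial in $g$, $1/\delta$ and $1/(1-\hat\epsilon)$.*

For the control problem of [5], the theorem means that robustness can be paid for with additional spins and layers, at an arbitrarily small loss in cost.

**Nominal cost under worst-case errors.** *Fix $\hat\epsilon<1$. Let $C_0$ be an Ising Hamiltonian and $u_0:[0,T_0]\to[0,1]$ a piecewise constant protocol, both with rational data. Let $\mathcal J_0$ be the noise-free final expectation of $C_0$. Then there is an encoded bang-bang protocol whose decoded output $z$ satisfies*

$$
\mathbb E\,C_0(z)\le\mathcal J_0+\delta\,\|C_0\|
$$

*for every error signal of level $\hat\epsilon$. Its resources are polynomial in the input length, $T_0$, the sum of the absolute couplings of $C_0$, and $1/\delta$.*

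Indeed, Hamiltonian simulation [25] and [24] give a circuit of polynomial size whose output is $\delta/4$-close to that of $u_0$. It remains to apply the threshold theorem with accuracy $\delta/4$.

*Remark.* The fidelity bound of [5] is not informative for these protocols, because the integrated norm of $H$ is large. We also do not keep the full state close to the nominal one. The signal may destroy some blocks, and only the decoded output is protected.

## 4. Construction of the robust protocols

For $\Omega\subseteq\{0,1\}^N$, let $\Pi$ be the projector onto the span of $\Omega$, and let $A=-\Pi B\Pi$. Thus $A$ is the adjacency matrix of the subgraph of the hypercube induced by $\Omega$. We say that a function $P$ *confines $\Omega$ with constant $M\ge1$* if

- $P=0$ on $\Omega$, and
- $1\le|P(z)|\le M$ for every $z\notin\Omega$ at Hamming distance one from $\Omega$.

One would like short pulses of $P$ to keep the state inside $\Omega$. For a single block, this can fail, because the signal can modulate the mixer in resonance with a transition out of $\Omega$. Our first ingredient shows that it cannot do so for many energy scales at once.

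**Zeno bound.** *Let $P$ confine $\Omega\subseteq\{0,1\}^N$ with constant $M$, and let $D$ be any real function that vanishes on $\Omega$. Fix admissible actual angles for $K$ identical layers $\big(1/(MK),\,\tau/K\big)$, and put $\tilde\tau=\sum_j\tilde\beta_j$. Let $U_r$ be the resulting propagator for $C=rP+D$. Then every unit vector $\phi$ in the range of $\Pi$ satisfies*

$$
\frac1K\sum_{r=1}^K\big\|U_r\phi-\mathrm e^{\mathrm i\tilde\tau A}\phi\big\|\le3\,(1+2N\tau)^2\sqrt{\frac{\kappa M}{K}}. \tag{4}
$$

The proof is in Appendix A. Note that the bound does not depend on the size of $D$.

For large $K$ and most $r$, the $2K$ unknown angles therefore matter only through the single number $\tilde\tau\in[\tau/\kappa,2\tau]$. The second ingredient is a computation that is insensitive to this number. Let $p_{\mathcal Q}^\perp$ be the distribution that gives a failure symbol $\perp$ with probability $1/2$ and a sample of $p_{\mathcal Q}$ otherwise.

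**Walk lemma.** *There is an absolute constant $M$ with the following property. Given $\mathcal Q$, $\kappa$ and $\eta\in(0,1/2)$, one can construct in polynomial time:*

1. *integers $N,\tau=O\big(\kappa\,\eta^{-1/2}(g+\log(1/\eta))^{3/2}\big)$;*
2. *a quadratic polynomial $P$ on $\{0,1\}^N$, with bounded integer coefficients and an interaction graph of bounded degree, which confines a set $\Omega\ni0$ with constant $M$;*
3. *a polynomial-time map $\operatorname{dec}$ on $\{0,1\}^N$.*

*For every $\tilde\tau\in[\tau/\kappa,2\tau]$, measuring $\mathrm e^{\mathrm i\tilde\tau A}|0\cdots0\rangle$ and applying $\operatorname{dec}$ gives a distribution that is $\eta$-close to $p^\perp_{\mathcal Q}$.*

The proof is in Appendix B.

**Removing the failure symbol.** Set $n_{\rm rep}=\lceil\log_2(2/\delta)\rceil$ and $\eta=\delta/(32\,n_{\rm rep})$. It suffices to build a system whose decoded output is $16\eta$-close to $p^\perp_{\mathcal Q}$ for all admissible angles. We then place $n_{\rm rep}$ copies side by side, decode them independently, and return the first result different from $\perp$. The error is at most $16\eta\, n_{\rm rep}+2^{-n_{\rm rep}}\le\delta$.

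**Proof of the periodic version.** Take $P$ and $\tau$ from the walk lemma, and choose $K$ so that the right-hand side of (4) is at most $\eta$. Place the blocks $P,2P,\dots,KP$ side by side and apply the $K$ layers of the Zeno bound. After the measurement, the decoder draws $r$ uniformly and applies $\operatorname{dec}$ to block $r$. The result is $2\eta$-close to $p^\perp_{\mathcal Q}$. ∎

For the threshold theorem, we must also turn $|+\cdots+\rangle$ into $|0\cdots0\rangle$ with inaccurate pulses. The third ingredient does this in a constant number of layers. Then only a constant number of angles is unknown, and polynomially many coupling strengths cover all possibilities. We act on pairs of spins with the coupling $z_1z_2$. Unlike a local field, this coupling leaves the first spin free once the second is frozen at $0$.

**Preparation lemma.** *For every $\kappa$ there are constants $k$ and $c_0$ with the following property. For every $\xi\in(0,1/2)$, one can compute $\gamma_1,\dots,\gamma_k\in(0,1]$ and an integer $\bar\mu\le c_0\,\xi^{-41}$ such that the following holds.*

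*Fix any admissible actual angles for the layers $(\gamma_j,1/3)$. Let $\chi_\mu$ be the state that they produce from $|{++}\rangle$ for $C=\mu z_1z_2$, and put $f_\mu=|\langle00|\chi_\mu\rangle|^2$. Then $f_\mu\ge1-\xi$ for some $\mu\in\{1,\dots,\bar\mu\}$.*

The proof is in Appendix C. The successful value of $\mu$ depends on the error signal. We identify it after the final measurement by means of witness spins.

**Proof of the threshold theorem.** We first allow local fields.

*Blocks and protocol.* Take $N,\tau,P,\Omega$ from the walk lemma. A block consists of two parts that do not interact:

- the *machine*, formed by the $N$ spins of $P$, each paired with a new partner spin;
- the *witness*, formed by $W$ further pairs.

Let $D$ be the sum of $z z'$ over all pairs $(z,z')$. Let $P'$ be $P$ plus the sum of all partner and witness variables. We place the blocks

$$
C_{\mu,r}=rP'+\Lambda\mu D,\qquad 1\le\mu\le\bar\mu,\quad1\le r\le K,
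$$

side by side. The first stage of the protocol consists of the $k$ layers $(\gamma_j/\Lambda,\,1/3)$. The second stage consists of $K$ layers $\big(1/(MK),\,\tau/K\big)$.

The decoder draws $r$ uniformly. It selects the smallest $\mu$ for which block $(\mu,r)$ *passes*, meaning that all its witness spins read $0$. It then applies $\operatorname{dec}$ to the spins of $P$ in that block. If no block passes, it returns $\perp$.

*Parameters.* We choose the parameters in the following order.

1. Take $W=\lceil c_1N^2/\eta^4\rceil$, and use the preparation lemma with $\xi=\eta/W$. Since $\bar\mu/\eta$ is bounded by a polynomial in $W$, a sufficiently large $c_1=c_1(\kappa)$ gives
$$
\bar\mu\,\mathrm e^{-W\eta^2/N}\le\eta. \tag{5}
$$
2. Take $K\ge\tau$ so that the right-hand side of (4), for $2N+2W$ spins, is at most $\eta/\bar\mu$.
3. Take an integer $\Lambda\ge2kK\|P'\|\bar\mu/\eta$, where $\|P'\|=O(N+W)$.

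All parameters are polynomial in $g/\delta$, with a degree that does not depend on $\kappa$.

*First stage.* Fix admissible actual angles. By the choice of $\Lambda$, omitting $rP'$ in the first stage changes the state of either part by at most $\eta/\bar\mu$. Up to this error, the machine then has the state $\chi_\mu^{\otimes N}$, and the witness has the state $\chi_\mu^{\otimes W}$.

*The witness.* In the second stage, the Zeno bound applies to the witness with the set $\{0\}$, for which $A=0$. Its propagator $U$ therefore satisfies $\|U^\dagger|0\rangle-|0\rangle\|\le\eta/\bar\mu$ on average over $r$. Hence the amplitude for passing differs from $\langle00|\chi_\mu\rangle^W$ by at most $2\eta/\bar\mu$ on average. For random $r$, the probability that block $(\mu,r)$ passes is thus within $4\eta/\bar\mu$ of $f_\mu^W$.

Call $\mu$ *good* if $f_\mu\ge1-\eta^2/N$. By the preparation lemma, the probability that no block passes is at most $W\xi+4\eta=5\eta$. By (5) and a union bound, the probability that some block passes although its $\mu$ is not good is also at most $5\eta$.

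*The machine.* The Zeno bound applies to the machine with the set $\Omega\times\{0\}$, on which $D$ vanishes. Let $e_{\mu,r}$ be the summand of (4) for $\phi=|0\cdots0\rangle$. For good $\mu$, the state $\chi_\mu^{\otimes N}$ has trace distance at most $\eta$ from $|0\cdots0\rangle$. Adding the errors of the first stage and of the walk lemma, the decoded machine output is $(3\eta+e_{\mu,r})$-close to $p^\perp_{\mathcal Q}$.

Given $r$, the selection of $\mu$ is independent of all machine outcomes. The total error is therefore at most

$$
10\eta+3\eta+\frac1K\sum_{r}\sum_\mu e_{\mu,r}\le14\eta.
$$

Finally, Appendix D removes the local fields with polynomial overhead and an additional error $2\eta$. ∎

## 5. Conclusion

We showed that bang-bang protocols for Ising Hamiltonians can carry out any quantum computation under worst-case coherent control errors of any fixed level below $1$. The price is a polynomial encoding and classical decoding. Fixed relative precision of the angles is therefore not in itself an obstacle to scaling.

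The result is one of principle. The degree of the overhead is large and has not been optimized, and the constants in the preparation lemma come from a compactness argument. The proof also uses that the error is common to all spins and that the ratios of the couplings are exact. It does not cover independent errors on individual terms or decoherence. It remains open whether a positive threshold exists when all couplings are $0$ or $\pm1$, and whether the overhead can be made polylogarithmic.

## Appendix A. Derivation of the Zeno bound (4)

We use the large sieve inequality [26] in its dual form. If real numbers $x_j$ have pairwise distance at least $\Delta$ modulo $2\pi$, then all complex numbers $a_j$ satisfy

$$
\sum_{r=1}^K\Big|\sum_ja_j\mathrm e^{\mathrm irx_j}\Big|^2\le\Big(K+\frac{2\pi}\Delta\Big)\sum_j|a_j|^2. \tag{A.1}
$$

Write $C_r=rP+D$ and $\Gamma_j=\tilde\gamma_1+\dots+\tilde\gamma_j$. Divide $[0,\tilde\tau]$ into consecutive intervals $I_j$ of length $\tilde\beta_j$, and set

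$$
B_r(s)=\mathrm e^{\mathrm i\Gamma_jC_r}B\,\mathrm e^{-\mathrm i\Gamma_jC_r}\qquad(s\in I_j).
$$

Let $V_r$ solve $V_r'=-\mathrm iB_rV_r$ with $V_r(0)=\mathrm I$. Then $U_r=\mathrm e^{-\mathrm i\Gamma_KC_r}V_r(\tilde\tau)$.

Put $\phi(s)=\mathrm e^{\mathrm isA}\phi$. Since $C_r\Pi=0$, we have for $s\in I_j$

$$
\frac{\mathrm d}{\mathrm ds}\big(V_r^\dagger(s)\phi(s)\big)=\mathrm iV_r^\dagger(s)\,b_r(s),\qquad b_r(s)=\mathrm e^{\mathrm i\Gamma_jC_r}(\mathrm I-\Pi)B\phi(s).
$$

Let $F_r(s)=\int_0^sb_r$. We integrate by parts and use $\|B_r\|=N$. Since $\mathrm e^{-\mathrm i\Gamma_KC_r}$ fixes $\phi(\tilde\tau)$, this gives

$$
\|U_r\phi-\phi(\tilde\tau)\|=\|V_r^\dagger(\tilde\tau)\phi(\tilde\tau)-\phi\|\le\|F_r(\tilde\tau)\|+N\int_0^{\tilde\tau}\|F_r(s)\|\,\mathrm ds. \tag{A.2}
$$

For fixed $s$, we can write

$$
F_r(s)=\sum_{j=1}^K\mathrm e^{\mathrm ir\Gamma_jP}v_j,\qquad v_j=\mathrm e^{\mathrm i\Gamma_jD}\int_{I_j\cap[0,s]}(\mathrm I-\Pi)B\phi(s')\,\mathrm ds'.
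$$

The vectors $v_j$ do not depend on $r$ and satisfy $\|v_j\|\le2N\tau/K$. They are supported on strings $z$ with $1\le|P(z)|\le M$.

For such a string, (3) shows that the numbers $x_j=\Gamma_jP(z)$ lie in an interval of length $2<\pi$ and are separated by at least $1/(\kappa MK)$. We apply (A.1) to each component $z$ and sum over $z$. This yields

$$
\frac1K\sum_{r=1}^K\|F_r(s)\|^2\le(1+2\pi\kappa M)\sum_j\|v_j\|^2\le\frac{9\kappa M\,(2N\tau)^2}{K}.
$$

Averaging (A.2) over $r$, and using the Cauchy–Schwarz inequality and $\tilde\tau\le2\tau$, proves (4). ∎

## Appendix B. Proof of the walk lemma

**Step 1: A circuit with nonnegative entries.** Let

$$
R=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
$$

Replace every Hadamard gate by $R$ followed by NOT. Add $m=\lceil\log_2(1/\eta)\rceil$ test bits in the state $|0\rangle$ and apply $R$ twice to each, which maps $|0\rangle$ to $|1\rangle$.

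Next, add a sign bit $w$, initially $0$. Replace each gate $R$ on a bit $x$ by the matrix $\mathrm I+S$, where $S$ increases $x+2w$ by one modulo $4$. All gates now commute with $\sigma_w^x$, and

$$
\mathrm I+S=\sqrt2R\quad\text{if }\sigma_w^x=-1,\qquad\quad \mathrm I+S=\mathrm I+\mathrm{NOT}\quad\text{if }\sigma_w^x=+1. \tag{B.1}
$$

We call an assignment of all circuit bits, test bits and $w$ a *logical string*.

**Step 2: Instructions.** A *register* $X$ is a group of spins of which at most one equals $1$. The number $|X|$ of ones is its occupancy, and the position of the one is its value. Each logical bit initially occupies a register of two spins. We translate the gates, one after the other, into instructions. Newly introduced registers start empty.

*Permutation gates.* For a permutation $f$ of $b\le3$ bits with input registers $X_1,\dots,X_b$, introduce output registers $Y_1,\dots,Y_b$ and a register $G$ whose spins are indexed by $\{0,1\}^b$. Declare spin $a$ of $G$ *incompatible* with the spin of $X_i$ whose value is not $a_i$, and with the spin of $Y_i$ whose value is not $f(a)_i$. The instructions are:

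> fill $G$; empty $X_1,\dots,X_b$ in turn; fill $Y_1,\dots,Y_b$ in turn; empty $G$.

*The gates $\mathrm I+S$.* Let $X_1,X_2$ hold $x,w$. Introduce registers $E=\{y_0,y_2\}$ and $O=\{y_1,y_3\}$. Declare $y_a$ incompatible with the spins of $X_1,X_2$ that contradict $x+2w=a$. The instructions are:

> *load*, which raises $|E|+|O|$ from $0$ to $1$; empty $X_1$; empty $X_2$; *spread*, which raises $|E|+|O|$ from $1$ to $2$.

After the spread, the occupied spins are $y_{a'-1}$ and $y_{a'}$ for a unique $a'\in\mathbb Z_4$. This pair contains $y_a$ exactly when $a'\in\{a,a+1\}$. A subsequent permutation gate with inputs $E,O$ writes $a'$ in binary into new registers for $x$ and $w$. It only changes how the logical string is stored.

**Step 3: Quadratic equations.** Introduce clock spins $c_1,\dots,c_n$ and the constants $c_0=1$, $c_{n+1}=0$. Assign to the instructions strictly increasing clock values in $\{1,\dots,n-1\}$. The other values in $\{0,\dots,n\}$ are *idle*. Let $\Omega$ be the solution set of the following equations.

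(a) $(1-c_t)c_{t+1}=0$ for all $t$. The clock then has a value in unary, and $c_{t_1}-c_{t_2+1}$ is the indicator that this value lies in $[t_1,t_2]$.

(b) $zz'=0$ for any two spins that are incompatible or belong to the same register.

(c) $(c_{t_1}-c_{t_2+1})(|X|-\nu)=0$ for every register $X$ and every maximal interval $[t_1,t_2]$ of clock values at which no instruction addresses $X$. Here $\nu\in\{0,1\}$ is the occupancy prescribed by Step 2. Before a spread, this equation is imposed on the total $|E|+|O|$. After the spread, it is imposed on $E$ and $O$ separately.

(d) $\lambda(\lambda-1)=0$ for every spread, where $\lambda=|E|+|O|-(c_{t_1}-c_{t_2+1})$. Here $t_1$ is the clock value of the spread, and $t_2$ is the first value at which $E$ or $O$ is emptied.

Equation (d) forces $|E|+|O|\in\{1,2\}$ at the spread. At all other clock values, it follows from (a)–(c).

**Step 4: The graph induced by $\Omega$.** At an idle clock value, all occupancies are prescribed, where $E\cup O$ counts as one register before its spread. At the clock value of an instruction, exactly two occupancy patterns are allowed: the one before the instruction and the one after it. We call the set of solutions with a given clock value and pattern a *level*, and we number the levels in their natural order.

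Each level contains exactly one solution for each logical string. Indeed, at most one gate is in progress. If its register $G$, or the loaded $E\cup O$, is occupied, then its value is free and determines the occupied inputs and outputs by (b). All other occupied registers have free values.

All strings of a level have the same Hamming weight, so there are no edges within a level. The edges are of two types.

- Flipping a clock spin changes the clock value by one and keeps the data. Since no instruction undoes its predecessor, such an edge joins the last level of one clock value to the first level of the next.
- Flipping a data spin joins the two levels of one instruction.

Hence edges only join consecutive levels $l-1$ and $l$. We call their biadjacency matrix *link* $l$. By Step 2, the link of a spread is $\mathrm I+S$, and every other link is a perfect matching. During a permutation gate of the circuit, we label solutions by the input string until $G$ is emptied. That last link is then the gate itself, and all remaining matchings are the identity.

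**Step 5: Alternating weights.** By inserting at most one idle value before each instruction, we make every spread an odd link and every other instruction an even link. Let $\ell=O(g+m)$ be the link of the last instruction. Append idle values until there are $\ell'=30\tau$ links, where $\tau\ge\ell$ is fixed in Step 8.

Whenever an odd link flips a clock spin $c$, substitute $c=c'+c''$ with two spins, and add the equation $c'c''=0$. This is the blockade enhancement also used in [16]. The matrix $A$ and the initial state are invariant under each exchange $c'\leftrightarrow c''$. On the symmetric subspace, the only effect of the substitution is to multiply that link by $\sqrt2$.

**Step 6: A single polynomial.** Complement the variables that equal $1$ in the initial configuration, so that this configuration becomes $0$. This leaves $B$ unchanged. There are $N=O(\tau)$ spins.

Write the equations as $Q_e=0$, with quadratic integer polynomials $Q_e$. Each equation contains a bounded number of spins, and each spin occurs in a bounded number of equations. For clock spins, the latter holds because each clock value carries at most one instruction. Moreover, $|Q_e|\le q$ on the whole cube, for an absolute integer $q$.

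Colour the equations greedily with a bounded number of colours $0,1,\dots$, so that equations sharing a spin have different colours. Set

$$
P=\sum_e(q+1)^{\operatorname{colour}(e)}Q_e.
$$

Then $P=0$ on $\Omega$. If a single flip leaves $\Omega$, the violated equations all contain the flipped spin and so have distinct colours. The term with the highest colour exceeds the sum of the others in absolute value by at least $1$. Thus $P$ confines $\Omega$ with an absolute constant $M$.

**Step 7: The output.** The map $\operatorname{dec}$ returns the output bits of $\mathcal Q$ if its argument lies in a level $l\ge\ell$ and all test bits equal $1$. Otherwise, it returns $\perp$. This measurement and $A$ both commute with the logical operator $\sigma_w^x$. Since $w=0$ initially, the output distribution is the equal mixture of the distributions for $\sigma_w^x=\pm1$.

Let $\sigma_w^x=+1$, and let $l_i$ be the link of the last spread on test bit $i$. By (B.1), this link and its adjoint annihilate all states in which the test bit is $|-\rangle$. Later links do not act on this bit. The states in levels $l\ge l_i$ with test bit $|-\rangle$ therefore form an invariant subspace, which is orthogonal to the initial state. Consequently, all test bits are $|+\rangle$ in the levels $l\ge\ell$, and the output is $\perp$ with probability at least $1-2^{-m}\ge1-\eta$.

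Let $\sigma_w^x=-1$. By (B.1) and Step 5, link $l$ equals $\alpha_lV_l$ with a unitary $V_l$, where $\alpha_l=\sqrt2$ for odd $l$ and $\alpha_l=1$ for even $l$. The state at time $s$ is therefore

$$
\sum_l\psi_l(s)\,|l\rangle\otimes V_l\cdots V_1|0\cdots0\rangle,
$$

where $\psi(s)$ is the walk on the path with weights $\alpha_l$, started at $l=0$. Conditioned on $l\ge\ell$, the output has exactly the distribution $p_{\mathcal Q}$. It remains to show

$$
\sum_{l<\ell}|\psi_l(s)|^2\le\eta\qquad\text{for all }s\in[\tau/\kappa,2\tau]. \tag{B.2}
$$

**Step 8: Escape from the circuit.** First consider the infinite path, with basis $e_0,e_1,\dots$ and weighted adjacency matrix $A_\infty$. On the odd sites, $A_\infty^2$ is tridiagonal, with diagonal entries $3$ and off-diagonal entries $\sqrt2$. The unitary map $e_{2j+1}\mapsto\sqrt{2/\pi}\,\sin((j+1)\theta)$ onto $L^2(0,\pi)$ turns it into multiplication by

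$$
\omega(\theta)^2=3+2\sqrt2\cos\theta.
$$

We have $A_\infty e_0=\sqrt2e_1$ and $\omega'=-\sqrt2\sin\theta/\omega$. Integration by parts gives

$$
\psi_{2j+1}(s)=\frac{2\sqrt2\,\mathrm i}{\pi}\int_0^\pi\sin((j+1)\theta)\sin\theta\,\frac{\sin s\omega}{\omega}\,\mathrm d\theta=-\frac{2\mathrm i(j+1)}{\pi s}\int_0^\pi\cos((j+1)\theta)\cos(s\omega)\,\mathrm d\theta.
$$

Since $\omega\le1+\sqrt2$, it follows for $s\ge1$ that

$$
|\psi_{2j+1}(s)|\le\frac{2(j+1)}s,\qquad|\psi_{2j+1}'(s)|\le\frac{7(j+1)}s.
$$

For the even sites, we use $\psi_{2j+1}'=\mathrm i(\sqrt2\,\psi_{2j}+\psi_{2j+2})$. The finite number $a=\sup_j|\psi_{2j}(s)|/(j+4)$ therefore satisfies $\sqrt2\,a\le7/s+5a/4$, so that $a\le43/s$. Altogether,

$$
\sum_{l<\ell}|\psi_l(s)|^2=O(\ell^3/s^2).
$$

The Taylor series of the walks on the finite and the infinite path agree up to order $\ell'=30\tau$, and both matrices have norm less than $5/2$. For $s\le2\tau$, the two states thus differ by at most

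$$
2\sum_{j>\ell'}\frac{(5\tau)^j}{j!}\le2^{1-\ell'}.
$$

Hence (B.2) holds for $\tau=\lceil c\,\kappa\,\ell^{3/2}\eta^{-1/2}\rceil$ with a sufficiently large absolute constant $c$. ∎

## Appendix C. Proof of the preparation lemma

The evolution stays in the three-dimensional symmetric subspace of the two spins. We work in the group $PU(3)$, which has dimension $8$, with a bi-invariant Riemannian metric. Put $D=|11\rangle\langle11|$. We first treat the phases $\varphi_j=\mu\tilde\gamma_j$ as free variables. With $s_j=\sum_{l<j}\tilde\beta_l$ and $D(s)=\mathrm e^{\mathrm isB}D\,\mathrm e^{-\mathrm isB}$, the propagator of $n$ layers is

$$
\mathrm e^{-\mathrm is_{n+1}B}\,\Phi_n(\varphi),\qquad\Phi_n(\varphi)=\mathrm e^{-\mathrm i\varphi_nD(s_n)}\cdots\mathrm e^{-\mathrm i\varphi_1D(s_1)}.
$$

**Step 1: Generators.** The eigenvalues of $B$ are $-2,0,2$, so $D(s)$ is a trigonometric polynomial of degree $2$ in $2s$. Any five consecutive $s_j$ are distinct modulo $\pi$, because $0<\tilde\beta_j\le2/3$. By trigonometric interpolation, the corresponding $D(s_j)$ span the same real space $\mathcal W$ as all $D(s)$.

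The space $\mathrm i\mathcal W$ generates the Lie algebra $\mathfrak u(3)$. To see this, note that $D(s)$ projects onto $\mathrm e^{\mathrm isB}|11\rangle$, and that $|11\rangle$ has nonzero overlap with all three eigenvectors of $B$. Three small distinct values of $s$ therefore give vectors $v_1,v_2,v_3$ that are linearly independent and pairwise nonorthogonal.

Two noncommuting rank-one projectors generate the algebra $\mathfrak u(2)$ of their plane. We thus obtain the projector onto every $v\in\operatorname{span}(v_1,v_2)$. If $\langle v|v_3\rangle\ne0$, we then obtain the projector onto every vector in $\operatorname{span}(v,v_3)$. These vectors are dense, so their projectors span all Hermitian matrices.

**Step 2: Reachability for all admissible mixer angles.** We follow Krener's argument [27]. Suppose that $\Phi_n$ has rank $d<8$ at some point. Then its image contains an embedded submanifold of dimension $d$. The vector fields $U\mapsto-\mathrm iXU$, $X\in\mathcal W$, cannot all be tangent to this submanifold, since their brackets would be tangent as well. Hence one of the next five generators is transversal at some point, and $\Phi_{n+5}$ has rank at least $d+1$ somewhere. It follows that $\Phi_{40}$ is a submersion at some point.

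By the implicit function theorem, the set of propagators of $40$ layers contains a ball, and this ball persists under small changes of the mixer angles. These angles range over the compact set $[1/(3\kappa),2/3]^{40}$. Hence there is $\rho=\rho(\kappa)>0$ such that the set always contains a closed ball of radius $\rho$.

In a bi-invariant metric, the product of two closed balls is a closed ball whose radius is the sum of the radii. We can therefore fix $k=k(\kappa)$ so that the layers $41,\dots,k$ reach every element of $PU(3)$, for all admissible mixer angles.

**Step 3: Setting all phases with one integer.** With a constant $\xi_0=\xi_0(\kappa)\in(0,1/2)$ to be fixed, choose

$$
\gamma_j=\xi^j\quad(j\le41),\qquad\quad\gamma_j=\xi^{41}\xi_0^{\,j-41}\quad(j>41).
$$

Start from $\mu=1$. For $j=k,k-1,\dots,1$, increase $\mu$ by less than $2\pi/\tilde\gamma_j$, so that $\mu\tilde\gamma_j$ takes a prescribed value modulo $2\pi$. Finally, round $\mu$ up to an integer. By (3) and summation of geometric series:

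- the final value satisfies $\mu=O_\kappa(\xi^{-41})$;
- the steps with $j\ge41$ change each previously set phase by $O(\kappa\xi_0)$ in total;
- the steps with $j\le40$ and the rounding change each previously set phase by $O(\kappa\xi)$ in total.

Let $U_*$ map $|{++}\rangle$ to $|00\rangle$, and let $U_0$ be the centre of the ball from Step 2 for the first $40$ layers. Prescribe the phases $j\ge41$ so that these layers would give $U_*U_0^{-1}$. After step $j=41$, they give an element $U'$ at distance $O(k\kappa\xi_0)$ from this target. We fix $\xi_0$ so that this distance is at most $\rho$.

Then $(U')^{-1}U_*$ lies in the ball around $U_0$, and we prescribe the first $40$ phases so as to produce it. For the final integer $\mu$, the full propagator is within $O(k\kappa\xi)$ of $U_*$. Replacing $\xi$ by a sufficiently small constant multiple proves the lemma. ∎

## Appendix D. Removing the local fields

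Let $C=\sum J_{ij}\sigma_i^z\sigma_j^z+\sum h_i\sigma_i^z$ have integer coefficients. Consider a protocol that starts in $|+\cdots+\rangle$ and has $p$ layers with $\beta_j\le1$, as in Section 4. Add two reference spins $a,b$ and set

$$
\hat C=\sum J_{ij}\sigma_i^z\sigma_j^z+\sum h_i\,\sigma_a^z\sigma_i^z,\qquad\hat C_r=\hat C+r\Lambda'\sigma_a^z\sigma_b^z,
$$

with an integer $\Lambda'$. Place the blocks $\hat C_1,\dots,\hat C_{K'}$ side by side. The resulting Hamiltonian has the form (1).

Keep the original cost pulses, and replace the $j$th mixer pulse by $K'$ layers

$$
\big(1/(2K'\Lambda'),\ \beta_j/K'\big).
$$

Adjacent cost pulses can be regarded as separate pulses, each with an admissible angle. The sum $\tilde\beta_j$ of the new actual mixer angles is admissible for $\beta_j$.

Omitting $\hat C$ during the inserted cost pulses changes the propagator of a block by at most $p\|\hat C\|/\Lambda'$. After this omission, the $j$th group of layers acts as $\mathrm e^{-\mathrm i\tilde\beta_jB}$ on the original spins and as a unitary $V_{j,r}$ on the reference spins.

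For each of the four strings $y$ of the reference spins, apply the Zeno bound with

$$
\Omega=\{y\},\qquad P=\sigma_a^z\sigma_b^z-\langle y|\sigma_a^z\sigma_b^z|y\rangle,\qquad D=0,\qquad M=N=2,\qquad\tau=\beta_j.
$$

It shows that, on average over $r$, the operator $V_{j,r}$ is within $O(\sqrt{\kappa/K'})$ of a diagonal unitary in operator norm.

Now replace every $V_{j,r}$ by this diagonal unitary. Then $\sigma_a^z$ and $\sigma_b^z$ are conserved. For $\sigma_a^z=1$, the original spins undergo the original protocol, with admissible angles that do not depend on $r$. For $\sigma_a^z=-1$, they undergo the same protocol conjugated by the flip of all original spins, which preserves $B$ and the initial state. In both cases, the bits $z_i\oplus z_a$ have the output distribution of the original protocol for these angles.

The new decoder draws $r$ uniformly, forms these bits in block $r$, and passes them to the original decoder. The additional error is at most

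$$
p\|\hat C\|/\Lambda'+O\big(p\sqrt{\kappa/K'}\big),
$$

which is at most $2\eta$ for polynomially large $\Lambda'$ and $K'$. ∎
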